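# How Much Non-Convexity Does Hierarchical Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neural networks can learn hierarchical targets that kernel methods cannot. Do they need a non-convex landscape to do so, or could a better parameterization and loss achieve the same with a convex one?

We determine how much non-convexity is necessary. Consider gradient descent on *any* model, of any size. Let $\Lambda$ be its number of steps divided by its relative gradient precision. Let $\kappa$ be the negative curvature of its population risk, summed over training. We prove that it can learn staircase functions with $L$ levels, $n$ candidate variables per level and signal strength $1/n$ if and only if, up to constant factors,
$$\log\Lambda\cdot(\kappa+\log\Lambda)\ \gtrsim\ L\log^2 n .$$
Here $L\le n$, and $\Lambda$ is at least a fixed polynomial in $n$. The lower bound holds for noiseless labels, for losses that change at every step, and for arbitrary post-processing of the whole trajectory.

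In particular, training on a convex risk costs $n^{\Theta(\sqrt L)}$, whereas SGD on a residual network, with all layers trained together, costs $n^{O(1)}$. In the classification version, the network's weights identify the target, while every convex-risk learner of polynomial cost stays near 50% accuracy.

Finally, we show that this obstruction is specific to minimization. Every statistical query algorithm, including the training of this network, can be expressed as a single convex–concave game with polynomial parameters.

## 1 Introduction

The advantage of neural networks is usually established by comparison with kernels. Allen-Zhu and Li [4] proved that a three-layer ResNet learns targets $\mathcal F+\alpha\mathcal G(\mathcal F)$ from far fewer samples than any kernel method. They attributed this to *hierarchical learning*: a simple feature is found first, and then makes a complicated one easy to find. Later work reached deeper hierarchies [1, 2, 5, 12] and stronger lower bounds for fixed features [6, 18].

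A kernel method has two restrictions. Its predictor lies in a fixed linear space, and its training problem is convex. The usual lower bounds exploit only the first. For example, on the hard instance of [4], ordinary least squares finds the relevant coordinates, and the entire target can be written down from them. So that instance is solved by a convex program followed by a nonlinear decoder.

Much less is known about convexity itself. Feldman, Perkins and Vempala [15] and Feldman, Guzmán and Vempala [14] rule out general convex relaxations by using statistical query (SQ) lower bounds. Those bounds apply equally to finite-precision gradient descent on a network, so they cannot separate the two.

Chornomaz, Moran and Waknine [11] show that *exact* reductions to convex optimization, which have zero optimal loss on every realizable distribution, are no stronger than halfspaces. Together with Barzilai's recent theorem [6], this gives a quasi-polynomial separation between networks and exact reductions. It does not cover general convex objectives, what an optimizer learns before converging, or landscapes that are mildly non-convex. This leaves a basic question:

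*How non-convex must a landscape be for gradient descent to climb a hierarchy of depth $L$?*

We answer it, up to constant factors, for staircase functions, a standard model of hierarchical learning [1]. At polynomial cost, a convex landscape reveals only a constant number of levels. Each further level requires $\Theta(\log n)$ units of negative curvature, whatever the architecture. To our knowledge, this gives the first exponential separation between an SGD-trained network and gradient descent on arbitrary convex population risks.

**Roadmap.** Sections 2 and 3 describe the positive and negative results. Section 4 defines the learners and Section 5 the concept classes. Sections 6 and 7 give the formal theorems and the ideas behind them. Complete proofs are in the appendix.

## 2 Positive Result: A Residual Network Climbs the Staircase

The input consists of $L$ patches $x_1,\dots,x_L\in\{\pm1\}^n$, drawn uniformly. In each patch the target selects one signed coordinate $v_j\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$. Define
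$$\chi_j(x)=\prod_{l\le j}\langle v_l,x_l\rangle,\qquad \mathcal H_v(x)=\frac1L\sum_{j=1}^L\chi_j(x). \tag{2.1}$$
The label has conditional mean $s\mathcal H_v(x)$, where the strength $s$ is either $1$ or a small number $\alpha$.

Our network has $L$ multiplicative blocks:
$$z_0=1,\qquad z_j=z_{j-1}\langle w_j,x_j\rangle,\qquad \mathsf{out}(w;x)=\frac1L\sum_{j=1}^L z_j,\qquad \|w_j\|_1\le1. \tag{2.2}$$
As in [4], each block feeds the next one and also has a skip connection to the output.

**Theorem 1** (ResNet, sketched). *Started from zero, projected mini-batch SGD on the hinge loss of (2.2) recovers every $v$ with $\mathsf{poly}(n,L,1/\alpha)$ time and samples.*

All layers are trained simultaneously, by backpropagation with a constant step size. Unlike the positive result of [4], this one uses uniform inputs and product gates. Our main contribution is the next theorem, which shows that no change of architecture or loss can remove its non-convexity.

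## 3 Negative Results

### 3.1 Limitation of Small Curvature

The *cost* $\Lambda$ of a gradient method is its number of steps divided by the relative precision it needs from its gradients. Its *curvature* $\kappa$ is a sum over steps. Each step contributes the step size times a bound on the negative part of the population Hessian.

**Theorems 2 and 3** (main result, sketched). *Every gradient method with cost $\Lambda$ and curvature $\kappa$ learns at most*
$$O\!\left(\frac{\log\Lambda\cdot(\kappa+\log\Lambda)}{\log n\cdot\log(1/\alpha)}\right)$$
*levels of the staircase. For $\alpha\le1/L$, this is attained for every $\kappa\ge0$ and every $\Lambda$ above a fixed polynomial.*

For $\alpha=1/n$ and $L\le n$, we obtain the following picture.

| Learner | Cost |
|---|---|
| Best gradient method with a convex risk ($\kappa=0$) | $n^{\Theta(\sqrt L)}$ |
| Best gradient method with curvature $\kappa\ge\sqrt L\log n$ | $n^{\Theta(1+L\log n/\kappa)}$ |
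| SGD on the ResNet (2.2) | $n^{O(1)}$ |

**Contribution and Intuition.** The theorem constrains only the *population* risk, and only for targets in the class. Individual examples may have highly non-convex losses. The learner may use any curriculum fixed in advance, and may decode its trajectory in any way.

For the square loss, the Hessian is a positive semidefinite Gauss–Newton term plus a term involving the second derivative of the network. Only the latter can make $\kappa$ positive. Thus linearized networks have $\kappa=0$, and the theorem measures what can be gained as training leaves that regime.

The intuition is that, to use one level to find the next, the label-dependent part of the risk must couple their parameters. Convexity forces the label-independent part to dominate this coupling. Information therefore loses a factor of order $\alpha$ each time it is passed on. Negative curvature can restore it, but by a total factor of at most $e^\kappa$.

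### 3.2 Limitation of Convex Minimization

For $\kappa=0$, the lower bound can be made independent of the optimizer. No convex, Lipschitz, bounded objective has the property that all its $n^{-o(\sqrt L)}$-approximate minimizers reveal the target (Corollary 7.1).

Convex–concave games can be solved by the same first-order methods as convex programs, so one might expect the same limitation. It does not hold.

**Theorem 4** (games, sketched). *Every SQ algorithm can be replaced by one stochastic convex–concave game with polynomial dimension, Lipschitz constant and inverse accuracy. Any near-optimal strategy of the minimizing player reveals the algorithm's output.*

**Interpretation.** The training in Theorem 1 is an SQ algorithm. Hence convex–concave games are exponentially more expressive than convex programs as formulations of learning problems. This statement is structural, and we make no claim about the time needed to evaluate the game's payoff.

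## 4 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the $L^2$ norm of a function of the input. The Euclidean projection onto $\Theta$ is $\Pi_\Theta$. Logarithms are natural. The Bregman remainder of $f$ is
$$B_f(\theta,\theta')=f(\theta)-f(\theta')-\langle\nabla f(\theta'),\theta-\theta'\rangle .$$

**Losses.** Let $\mathbf x$ denote the full input. We consider losses
$$\ell(\theta;\mathbf x,y)=\ell^0(\theta;\mathbf x)+y\,\ell^1(\theta;\mathbf x),$$
up to terms independent of $\theta$, where $\ell^0,\ell^1$ are twice continuously differentiable in $\theta$. This includes the square loss of any smooth model. For labels in $\{\pm1\}$, it includes *every* smooth loss.

We identify a target with its label function $Y(\mathbf x)=\mathbb E[y\mid\mathbf x]$. The population risk is
$$f_Y=f_0+h_Y,\qquad f_0=\mathbb E_{\mathbf x}[\ell^0],\qquad h_Y=\mathbb E_{\mathbf x}[Y\ell^1].$$
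Note that $h_Y$ is linear in $Y$.

**Gradient learners.** A gradient learner specifies closed convex sets $\Theta_0,\dots,\Theta_T\subseteq\mathbb R^D$, a point $\theta_0\in\Theta_0$, losses $\ell_0,\dots,\ell_{T-1}$ and a precision $\tau$. Step sizes are absorbed into the losses. Following the approximate-gradient model of [21], a *run* on $Y$ is any sequence
$$\theta_{t+1}=\Pi_{\Theta_{t+1}}\big(\theta_t-\nabla f_{t,Y}(\theta_t)+\xi_t\big),\qquad\|\xi_t\|\le\tau. \tag{4.1}$$
The run is *exact* if all $\xi_t=0$. On $\Theta_t$, for every input and every target $Y$ in the concept class, we require
$$\|\nabla\ell^1_t\|\le G,\qquad -\lambda_tI\preceq\nabla^2f_{t,Y}\preceq I, \tag{4.2}$$
where $G\ge\tau$ and $\lambda_t\in[0,1]$. The Hessian bound of $1$ is the usual rule that the step size is at most the inverse smoothness. The learner's **cost** and **curvature** are
$$\Lambda=TG/\tau,\qquad\kappa=\sum_{t<T}\lambda_t .$$
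The dimension $D$ is unrestricted. Note that $\lambda_t$ bounds the curvature over all of $\Theta_t$, not only along the run.

## 5 Concept Class

Throughout, $n\ge2$, both $L$ and $1/\alpha$ are powers of two, and $\alpha\le2^{-7}$. Inputs are uniform.

**Concept 1** (regression). *The targets are $Y=s\mathcal H_v$ with $s\in\{\alpha,1\}$. Labels lie in $[-1,1]$ and may equal $Y(x)$ exactly.*

To allow arbitrary losses while keeping labels deterministic, we also use a Boolean version. Let $2^M=2L/\alpha$. The input is now $\mathbf x=(x,x^{(1)},\dots,x^{(M)})$, where the $x^{(c)}$ are independent copies of $x$.

**Concept 2** (classification). *For $s\in\{\alpha,1\}$ and $o\in\{\pm1\}^M$, the label is*
$$\mathcal C_{v,s,o}(\mathbf x)=\operatorname{sign}\Big(s\mathcal H_v(x)+\sum_{c=1}^M2^{-c}o_c\,\chi_L(x^{(c)})\Big).$$

The sum over $c$ is uniform on the odd multiples of $2^{-M}$ in $(-1,1)$, while $s\mathcal H_v(x)$ is an even multiple. Consequently,
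$$\mathbb E[\mathcal C_{v,s,o}\mid x]=s\mathcal H_v(x),\qquad \mathbb E_o[\mathcal C_{v,s,o}(\mathbf x)]=s\mathcal H_v(x). \tag{5.1}$$

A learner *recovers* the class if every run on every target determines $v$. The remaining parameters $(s,o)$ take at most $4L/\alpha$ values, so they can then be fitted on a validation set. In the lower bounds we give them away: a *decoder* is any map from $(s,o)$ and the entire run to a predictor.

## 6 Overview of Theorem 1

Since $|\mathsf{out}|\le1$, the hinge loss equals $1-y\,\mathsf{out}(w;x)$. Let $d=nL$.

**Theorem 1.** *Under Concept 1 or 2, run (4.1) on this loss from $w=0$, with step size $1$ and*
$$T=8L^3/\alpha,\qquad \tau=\big(2L^2T\sqrt d\big)^{-1}.$$
*This is a gradient learner with $G=\sqrt d$. Every run ends with $\langle w_j,v_j\rangle\ge1-\frac1{2L^2}$ for all $j$, so rounding the weights gives $v$. With probability $0.99$, SGD with fresh mini-batches of size $O(d\tau^{-2}\log(dT))$ produces such a run.*

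**Proof Overview.** The gradient in $w_j$ is a multiple of $v_j$. It becomes large once the earlier blocks are aligned, so the blocks align one after another. The only danger is that a small negative alignment could reverse the gradients of later blocks. We show that a gradient step never increases the total negative alignment. Details are in Appendix A.

## 7 Overview of Theorems 2, 3 and 4

### 7.1 The Curvature Bound

**Theorem 2.** *Consider a gradient learner for Concept 1 or 2 with curvature at most $\kappa$ and cost at most $\Lambda$, where $\Lambda\ge\max\{n,1/\alpha\}$. Let*
$$k=\left\lfloor\frac{700\log\Lambda\cdot(\kappa+\log\Lambda)}{\log n\cdot\log(1/\alpha)}\right\rfloor .$$
*Fix $s=\alpha$ and any $o$. If $k\le L$, there is a sequence $(\bar\theta_t)$, depending only on $v_1,\dots,v_k$, that is a run for at least 99% of all $v$.*

*If $k\le L/2$, then the predictor $\widehat Y$ produced by any decoder from this run satisfies the following.*

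*(a) Under Concept 1, for at least a $0.99-1/n$ fraction of $v$, we have $\|\widehat Y-Y\|^2\ge\frac14\|Y\|^2$.*

*(b) Under Concept 2, for at least 98% of $v$, its accuracy is at most $\frac12+\frac\alpha2+50n^{-L/4}$.*

Because the theorem averages over $v$, it also applies to randomized learners. Adversarial gradient errors are not essential: Remark B.6 gives the corresponding statement for Gaussian noise.

**Proof Overview.** We compare exact runs on the staircase truncated after $0,m,2m,\dots$ levels. Suppose first that $\kappa=0$. We define a discrepancy $J$ between two runs and prove a *three-run inequality*:
$$J(P,Q)\le10\alpha\big(J(O,P)+J(O,Q)\big)+\text{(a term measuring how well run $O$ detects $Q-P$)} .$$
It resembles a triangle inequality, but its constant is much smaller than one.

A run that knows $im$ levels can barely detect the levels beyond $(i+1)m$, because it would have to guess $m$ indices. So the discrepancy shrinks geometrically with $i$. After a few truncations, the exact run on the truncated target is a valid run on the full one.

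For $\kappa>0$, a time-dependent rescaling turns the learner into a convex one, at the price of a factor $e^\kappa$ in precision. We apply it separately on time intervals of curvature about $\log\Lambda$.

The ingredients are the non-expansiveness of convex gradient steps, as used in [16], the three-point identity [10], a Hessian comparison of the kind known as relative smoothness [7, 20], and the orthogonality argument behind SQ bounds [9].

**Theorem 3** (tightness). *There is an absolute constant $C$ such that the following holds. Suppose $\alpha\le1/L$, $\Lambda\ge(n/\alpha)^C$, $\kappa\ge0$ and*
$$\log\Lambda\cdot(\kappa+\log\Lambda)\ge CL\log n\log(1/\alpha).$$
*Then a gradient learner with cost at most $\Lambda$ and curvature at most $\kappa$ recovers Concepts 1 and 2.*

In particular, some bound on precision is necessary in Theorem 2. With exponentially precise gradients, a convex learner can succeed.

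### 7.2 Convex Programs and Convex–Concave Games

**Corollary 7.1.** *Let $\alpha=1/n$ and let $L$ exceed an absolute constant. Let $\Theta$ be compact and convex with diameter at most $1$, in any dimension, and let $\epsilon\in(0,1)$. Suppose that either*

- *each example's loss is convex and $1$-Lipschitz, and possibly non-smooth; or*
- *each example's loss is $C^2$ with gradient norm at most $1$ on $\Theta$, and every target of Concept 2 has a convex, $(1/\epsilon)$-smooth population risk.*

*If some decoder turns every $\epsilon$-minimizer of every target's risk into a classifier of accuracy 51%, then $1/\epsilon\ge n^{\Omega(\sqrt L)}$.*

An SQ algorithm [19] adaptively chooses $[-1,1]$-valued functions of an example $\omega$, and receives their means up to a tolerance $\tau\le1$.

**Theorem 4.** *For every deterministic SQ algorithm with $q$ queries and tolerance $\tau$, there is a random choice of compact convex sets $\Theta,\Psi$, a payoff $\ell(\theta,\psi;\omega)$ and a decoder, together with an accuracy $\epsilon$, such that:*

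1. *For every $\omega$, the payoff is convex in $\theta$ and concave in $\psi$.*
2. *The dimensions, diameters, Lipschitz constants and $1/\epsilon$ are $\mathsf{poly}(q,1/\tau)$.*
3. *For every distribution of $\omega$, with probability $0.99$, every $\epsilon$-minimizer of $\theta\mapsto\max_\psi\mathbb E_\omega\ell(\theta,\psi;\omega)$ decodes to the algorithm's output under valid query answers.*

**Proof Overview.** One player proposes a transcript of the algorithm and the other challenges one answer, as in refereed games [13]. The sequence form [22] makes this game bilinear but exponentially large. Its payoff is stable under small $\ell_\infty$ errors, which lets us compress both strategy spaces while preserving convexity and concavity.

# Appendix: Complete Proofs

Appendix A proves Theorem 1. Appendix B proves Theorem 2 and Corollary 7.1. Appendices C and D prove Theorems 3 and 4.

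## A Theorem 1 Proof Details

For a signed coordinate vector $u$, call $\|w\|_1-|\langle w,u\rangle|$ the *stray mass* of $w$.

**Fact A.1.** *Projection onto the unit $\ell_1$ ball does not increase the magnitude or reverse the sign of any coordinate. If $w$ has stray mass at most $\zeta$, its projection $w'$ satisfies $\langle w',u\rangle\ge\min\{\langle w,u\rangle,1-\zeta\}$.*

*Proof.* The projection is soft thresholding, and $\|w'\|_1=1$ whenever $w'\ne w$. ∎

*Proof of Theorem 1.* Put $p_l=\langle w_l,v_l\rangle$, $q_j=\prod_{l\le j}p_l$ and $\mu=s/L^2$. Independence of the patches gives $\mathbb E[z_j\chi_{j'}]=q_j\mathbb 1_{j=j'}$. By (5.1), under either concept,
$$f(w)=1-\mu\sum_{j=1}^Lq_j,\qquad-\nabla_{w_l}f=\mu\,q_{l-1}R_l\,v_l,$$
where $R_L=1$ and $R_l=1+p_{l+1}R_{l+1}$. Note that $|R_l|\le L$.

The Hessian is supported on $L$ coordinates and has entries of magnitude at most $1/L$. Every coordinate of $\nabla\mathsf{out}$ lies in $[-1,1]$. This verifies (4.2). Hoeffding's inequality and a union bound give the claim about mini-batches.

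Let $\zeta=1/(2L^2)$. The errors $\xi_t$ have total $\ell_1$ norm at most $T\sqrt d\,\tau=\zeta$. Only these errors create stray mass, so each block always has stray mass at most $\zeta$.

**Negative alignment stays small.** Let $\nu=\sum_l\max\{-p_l,0\}$, and suppose $\nu\le\zeta$. Downward induction gives $R_l\ge1-\zeta L\ge1/2$ for all $l$.

We claim that the gradient step does not increase $\nu$. This is clear if no $p_l$ is negative. Otherwise, let $i$ be the first index with $p_i<0$.

- The earlier $p_l$ do not decrease.
- The negative part of $p_i$ drops by at least $\min\{|p_i|,\mu q_{i-1}/2\}$.
- The later $p_l$ change by a total of at most $\mu L^2q_{i-1}|p_i|$.

The last quantity is at most the preceding minimum, since $\mu L^2\le1$ and $L^2|p_i|\le1/2$. This proves the claim. Projection does not increase $\nu$ either. Hence $\nu$ is bounded by the accumulated errors, and $\nu\le\zeta$ throughout.

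**Progress.** Suppose $p_1,\dots,p_{l-1}\ge1-\zeta$ from some time on. Then $q_{l-1}\ge1/2$. Since $\tau\le\mu/8$, Fact A.1 shows that each later step takes $p_l$ to at least $\min\{p_l+\mu/8,\,1-\zeta\}$. Within $8/\mu\le8L^2/\alpha$ steps, $p_l$ reaches $1-\zeta$, and it never falls below this value again. Induction on $l$ finishes the proof. ∎

## B Theorem 2 Proof Details

Replacing $\ell_t(\theta)$ by $\ell_t(G\theta)/G^2$, and rescaling the sets and $\tau$, we may assume $G=1$.

### B.1 Two Properties of the Class

Let $\mathcal K$ be the convex hull of the label functions in the concept class. Since $f_{t,Y}$ is affine in $Y$, (4.2) holds for all $Y\in\mathcal K$. Write $\mathcal H_v^{\le j}=\frac1L\sum_{l\le j}\chi_l$.

**Lemma B.1.** *We have $\mathcal K=-\mathcal K$, and $\mathcal H_v^{\le j}\in\mathcal K$ for all $v$ and $0\le j\le L$.*

*Proof.* Negating $v_1$ negates the target under either concept. We have $\mathcal H_v\in\mathcal K$ by definition or by (5.1). For $j<L$, averaging $\mathcal H_v$ over the sign of $v_{j+1}$ gives $\mathcal H_v^{\le j}$. ∎

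**Lemma B.2** (hiding). *Let $v_{j+1},\dots,v_{j+m}$ be uniform and fix the other entries of $v$. Let $g(\mathbf x)$ be a vector-valued function with $\|g(\mathbf x)\|\le1$ that does not depend on these $m$ entries.*

*(a) If $W$ is a sum of terms $\frac\alpha L\chi_l$ over a fixed set of indices $l\ge j+m$, then $\mathbb E_v\|\mathbb E_{\mathbf x}[Wg]\|\le\alpha n^{-m/2}$.*

*(b) If $W=\mathcal C_{v,\alpha,o}-\alpha\mathcal H_v$, then $\mathbb E_v\|\mathbb E_{\mathbf x}[Wg]\|\le n^{-m/2}$.*

*Proof.* Fix the $m$ signs, and let $u\in[n]^m$ list the $m$ indices. We claim that the functions $W_u$ have disjoint Fourier supports.

In (a), every monomial contains exactly the variables selected by $u$ in these patches. In (b), by (5.1), every monomial involves some copy $x^{(c)}$, and its variables in that copy are exactly those of $\chi_L(x^{(c)})$. So in both cases each monomial determines $u$.

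Bessel's inequality, applied to each coordinate of $g$, gives $\sum_u\|\mathbb E[W_ug]\|^2\le\max_u\|W_u\|^2$. The right side is at most $\alpha^2$ in (a) and at most $1$ in (b). Cauchy–Schwarz completes the proof. ∎

### B.2 Trading Curvature for Precision

**Lemma B.3.** *Let $c_0=1$ and $c_{t+1}=(1+\lambda_t)c_t$, so that $1\le c_t\le e^\kappa$. Define*
$$\widetilde\Theta_t=\Theta_t/c_t,\qquad\widetilde\ell_t(\vartheta)=\frac{\ell_t(c_t\vartheta)+\frac{\lambda_t}2\|c_t\vartheta\|^2}{c_tc_{t+1}} .$$
*The new learner satisfies (4.2) with curvature zero. Under $\vartheta_t=\theta_t/c_t$, a trajectory with errors $\xi_t$ corresponds to a trajectory with errors $\xi_t/c_{t+1}$. Moreover, $\nabla\widetilde h_{t,W}(\vartheta_t)=\nabla h_{t,W}(\theta_t)/c_{t+1}$.*

*Proof.* The new population Hessian is $(\nabla^2f_{t,Y}+\lambda_tI)/(1+\lambda_t)$, which lies between $0$ and $I$. Also $\nabla\widetilde\ell^1_t=\nabla\ell_t^1/c_{t+1}$, and
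$$\vartheta_t-\nabla\widetilde f_{t,Y}(\vartheta_t)=\big(\theta_t-\nabla f_{t,Y}(\theta_t)\big)/c_{t+1}.$$
Projection commutes with scaling both the point and the set. ∎

### B.3 The Three-Run Inequality

In this subsection $\kappa=0$. For $\theta,\theta'\in\Theta_t$, define
$$j_t(\theta,\theta')=\langle\nabla f_{t,0}(\theta)-\nabla f_{t,0}(\theta'),\theta-\theta'\rangle=B_{f_{t,0}}(\theta,\theta')+B_{f_{t,0}}(\theta',\theta).$$

We omit $t$ when it is clear. For $W\in\mathcal K$, the average Hessian of $f_W$ along a segment lies between $0$ and $I$. Hence
$$\|\nabla f_W(\theta)-\nabla f_W(\theta')\|^2\le\langle\nabla f_W(\theta)-\nabla f_W(\theta'),\theta-\theta'\rangle. \tag{B.1}$$
Both $f_0+h_W$ and $f_0-h_W$ are convex, by Lemma B.1. Therefore
$$|B_{h_W}(\theta,\theta')|\le B_{f_0}(\theta,\theta')\le j(\theta,\theta'). \tag{B.2}$$
Writing $h_W=(f_W-f_{-W})/2$ and averaging (B.1) for $W$ and $-W$, we also get
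$$\|\nabla h_W(\theta)-\nabla h_W(\theta')\|^2\le j(\theta,\theta'). \tag{B.3}$$

Fix a starting point. For $P\in\alpha\mathcal K$, let $(\theta_t^P)$ be the exact run on $P$ from that point. Put
$$j_t^{PQ}=j_t(\theta_t^P,\theta_t^Q),\qquad J(P,Q)=\sum_{t<T}j_t^{PQ}.$$

**Lemma B.4.** *For all $O,P,Q\in\alpha\mathcal K$, we have $J(P,Q)\le T^3$ and*
$$J(P,Q)\le10\alpha\big(J(O,P)+J(O,Q)\big)+T\sum_{t<T}\gamma_t,\qquad\text{where }\gamma_t=\|\nabla h_{t,Q-P}(\theta_t^O)\|.$$

*Proof.* At time $t$, set
$$\Delta_t=\theta^Q_t-\theta^P_t,\qquad a=\nabla f_Q(\theta^Q_t)-\nabla f_Q(\theta^P_t),\qquad b=\nabla h_{Q-P}(\theta_t^P).$$
Projection is non-expansive, so $\|\Delta_{t+1}\|\le\|\Delta_t-a-b\|$. By (B.1), $\|\Delta_t-a\|\le\|\Delta_t\|$. Since $|Q-P|\le2\alpha$ pointwise, both $\|b\|$ and $\gamma_t$ are at most $2\alpha$. Thus $\|\Delta_t\|\le2\alpha T$. The first claim follows from $j_t^{PQ}\le\|\Delta_t\|^2$.

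By (B.1), $\|a\|^2\le\langle a,\Delta_t\rangle$. By the first inequality of (B.2), applied to $Q/\alpha$ in both orders, $\langle a,\Delta_t\rangle\ge(1-\alpha)j_t^{PQ}$. Using $\|a+b\|^2\le\frac32\|a\|^2+3\|b\|^2$, we obtain
$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\frac{1-\alpha}2\,j_t^{PQ}+2|\langle b,\Delta_t\rangle|+3\|b\|^2. \tag{B.4}$$

Let $h=h_{Q-P}$. The three-point identity says
$$\langle\nabla h(\theta^P)-\nabla h(\theta^O),\theta^Q-\theta^P\rangle=B_h(\theta^Q,\theta^O)-B_h(\theta^P,\theta^O)-B_h(\theta^Q,\theta^P).$$
Since $Q-P\in2\alpha\mathcal K$, (B.2) and (B.3) give
$$|\langle b,\Delta_t\rangle|\le2\alpha T\gamma_t+2\alpha\big(j_t^{OP}+j_t^{OQ}+j_t^{PQ}\big),\qquad\|b\|^2\le4\alpha\gamma_t+8\alpha^2j_t^{OP}.$$
Insert these bounds into (B.4) and sum over $t$, using $\Delta_0=0$:
$$\Big(\frac{1-\alpha}2-4\alpha\Big)J(P,Q)\le(4\alpha+24\alpha^2)\big(J(O,P)+J(O,Q)\big)+16\alpha T\sum_t\gamma_t .$$
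For $\alpha\le2^{-7}$, the coefficient on the left exceeds $0.45$, and $4\alpha+24\alpha^2\le4.2\alpha$. The lemma follows. ∎

**Lemma B.5** (truncation). *Let $r,m\ge1$ and $k_0+(r+1)m\le L$. Fix $v_1,\dots,v_{k_0}$ and the starting point, and let the remaining entries of $v$ be uniform. Let $Y$ be the target of strength $\alpha$, and let $P=\alpha\mathcal H_v^{\le k_0+(r+1)m}$. Then*
$$\mathbb E_v\sum_{t<T}\|\nabla h_{t,Y-P}(\theta_t^P)\|\le4T^2\sqrt\varepsilon,\qquad\text{where }\varepsilon=(20\alpha)^r+n^{-m/2}.$$

*Proof.* For $0\le i\le r+1$, let $P_i=\alpha\mathcal H_v^{\le k_0+im}\in\alpha\mathcal K$. For $i\le r$, define
$$S_i=\max_{i<i'\le r+1}\mathbb E_vJ(P_i,P_{i'}).$$
For $i'>i+1$, apply Lemma B.4 to the triple $(P_i,P_{i+1},P_{i'})$. The run on $P_i$ depends only on the first $k_0+im$ entries of $v$. So Lemma B.2(a), with $g=\nabla\ell_t^1(\theta_t^{P_i};\cdot)$, gives $\mathbb E_v\gamma_t\le\alpha n^{-m/2}$. Hence
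$$S_{i+1}\le20\alpha S_i+\alpha T^2n^{-m/2}.$$
Since $S_0\le T^3$, we conclude that $S_r\le T^3\varepsilon$.

Now $P=P_{r+1}$ and $Y-P\in2\mathcal K$. By (B.3),
$$\|\nabla h_{t,Y-P}(\theta_t^P)\|\le\|\nabla h_{t,Y-P}(\theta_t^{P_r})\|+2\big(j_t^{P_rP}\big)^{1/2}.$$
Split $Y-P=(Y-\alpha\mathcal H_v)+(\alpha\mathcal H_v-P)$. By Lemma B.2, the first term on the right has expectation at most $2n^{-m/2}$. Summing over $t$ and using Cauchy–Schwarz bounds the total by
$$2Tn^{-m/2}+2\sqrt{TS_r}\le4T^2\sqrt\varepsilon.\qquad∎$$

### B.4 Proof of Theorem 2

Choose
$$r=\left\lceil\frac{10\log\Lambda}{\log(1/(20\alpha))}\right\rceil,\qquad m=\left\lceil\frac{20\log\Lambda}{\log n}\right\rceil,\qquad K=(r+1)m.$$
Then $\varepsilon\le2\Lambda^{-10}$. Since $\log(1/(20\alpha))\ge\frac13\log(1/\alpha)$ and $\Lambda\ge\max\{n,1/\alpha\}$,
$$K\le\frac{32\cdot21\,\log^2\Lambda}{\log n\,\log(1/\alpha)}.$$

Cut the steps into consecutive intervals, ending an interval as soon as its $\lambda_t$ sum to at least $\log\Lambda$. There are $N\le1+\kappa/\log\Lambda$ intervals, so $NK\le k$. Each has curvature at most $1+\log\Lambda$.

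**The run.** Define $(\bar\theta_t)$ by taking exact gradient steps on $P^{(i)}=\alpha\mathcal H_v^{\le iK}$ during interval $i$. This sequence depends only on $v_1,\dots,v_k$. It satisfies the update (4.1) for the true target $Y$, with errors
$$\xi_t=\nabla h_{t,Y-P^{(i)}}(\bar\theta_t).$$

The starting point of interval $i$ depends only on the first $(i-1)K$ entries of $v$. Condition on those entries, and apply Lemma B.3 to this interval alone. Its scale factors are at most $3\Lambda$. Lemma B.5 then bounds the expected sum of $\|\xi_t\|$ over the interval by $12\Lambda T_i^2\sqrt\varepsilon$, where $T_i$ is its length. Therefore
$$\mathbb E_v\sum_{t<T}\|\xi_t\|\le17\,T^2\Lambda^{-4}\le17\,\Lambda^{-2}\tau\le\tau/100. \tag{B.5}$$
Here we used $T\le\Lambda$, $T/\Lambda\le\tau$ and $\Lambda\ge128$. By Markov's inequality, $(\bar\theta_t)$ is a run for at least 99% of $v$.

**Prediction.** If $k\le L/2$, the decoded predictor $\widehat Y$ depends only on the first $L/2$ entries of $v$. Condition on them.

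For (a), two completions that select different coordinates in patch $L/2+1$ have targets at squared distance $\alpha^2/L=\|Y\|^2$. So $\|\widehat Y-Y\|<\|Y\|/2$ is possible for at most one of the $n$ choices of that coordinate.

For (b), apply Lemma B.2(b) with $g=\widehat Y\in\{\pm1\}$ and $m=L/2$. By Markov's inequality, for 99% of the completions,
$$\mathbb E_{\mathbf x}[Y\widehat Y]\le\alpha+100n^{-L/4}.$$
The accuracy is $(1+\mathbb E_{\mathbf x}[Y\widehat Y])/2$.

In both cases, intersect with the event that $(\bar\theta_t)$ is a run. ∎

*Remark B.6* (Gaussian noise). Suppose the errors in (4.1) are instead independent $\mathcal N(0,\tau^2I)$ vectors. Add the same noise sequence to every run in the proof. Translation followed by projection is non-expansive, so (B.5) holds for each realization of the noise.

Two such Gaussians whose means differ by $\xi$ have total variation distance at most $\|\xi\|/\tau$. Couple the two processes step by step, in the spirit of [3]. On average over $v$, the law of the actual trajectory is then within total variation distance $0.01$ of a law that depends only on $v_1,\dots,v_k$.

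### B.5 Proof of Corollary 7.1

Let $\beta=4/\epsilon$. In the first case, extend each loss to a convex $1$-Lipschitz function on $\mathbb R^D$. Take its Moreau envelope with parameter $1/\beta$, and then mollify at radius $\epsilon/8$. The result is $C^2$, convex, $1$-Lipschitz and $\beta$-smooth, and it is within $\epsilon/4$ of the original loss. So in both cases it suffices to find an $\epsilon/2$-minimizer of a convex $\beta$-smooth risk.

On a set of diameter $1$, projected gradient descent with step size $1/\beta$ has excess risk at most $\beta/(2T)$ after $T$ steps [8, Theorem 3.1]. Take $T=\lceil2\beta/\epsilon\rceil$ and $\tau=\epsilon/(4T)$. By non-expansiveness, every run ends within distance $\epsilon/4$ of the exact run, hence at an $\epsilon/2$-minimizer.

This is a gradient learner with $\kappa=0$, $G=1/\beta$ and cost $T^2=O(\epsilon^{-4})$. If its decoded accuracy is always 51%, Theorem 2(b) forces $k>L/2$ for $\Lambda=\max\{T^2,n\}$. This gives $1/\epsilon\ge n^{\Omega(\sqrt L)}$. ∎

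## C Theorem 3 Proof Details

**Lemma C.1.** *For every $1\le m\le L$, some gradient learner recovers both concepts with cost $n^m\,\mathsf{poly}(L/\alpha)$ and curvature $O(\lceil L/m\rceil\log(L/\alpha))$.*

*Proof.* Divide the patches into $r=\lceil L/m\rceil$ consecutive groups of size at most $m$. Group $i$ has a parameter vector $\theta^{(i)}$ in the unit $\ell_1$ ball, initially zero. Its coordinates are indexed by the monomials with one variable from each patch of the group. Write $\theta^{(i)}(x)\in[-1,1]$ for the corresponding polynomial.

Let $v^{(i)}$ be the signed coordinate vector of the product of $\langle v_l,x_l\rangle$ over group $i$, and put $p_i=\langle\theta^{(i)},v^{(i)}\rangle$.

**The learner.** Let $A=4L/\alpha$. There are $r$ phases, and phase $i$ has two parts:

1. One step on the loss $-y\prod_{l\le i}\theta^{(l)}(x)$, whose risk is $-\frac sL\prod_{l\le i}p_l$.
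2. Then $\log_2A$ steps on the loss $-\frac12\|\theta^{(i)}\|^2$, each of which doubles $\theta^{(i)}$.

All population Hessians have norm at most $1$. So $\kappa\le T=r(1+\log_2A)$, and we may take $G=\sqrt{Ln^m}$. Set $\zeta=1/(6L)$ and $\tau=\zeta/(ATn^{m/2})$. This gives the stated cost.

**Correctness.** Stray mass comes only from errors and is magnified by at most $A$. It is therefore at most $\zeta$ in each group. We show by induction that $p_l\ge1-3\zeta$ from the end of phase $l$ onward.

Before phase $i$, we have $|p_i|\le T\tau$ and $\prod_{l<i}p_l\ge1/2$. The gradient in the first step adds at least $\alpha/(2L)$ to $p_i$. As long as the projection on group $i$ has been inactive, after $j$ doublings
$$p_i\ge2^j\big(\alpha/(2L)-T\tau\big)>0.$$
At $2^j=A$ the right side exceeds $1$, so the projection becomes active during the phase. At that moment $\|\theta^{(i)}\|_1=1$, and hence $p_i\ge1-\zeta$. The remaining doublings preserve this bound, by Fact A.1.

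Afterward, errors reduce $p_i$ by at most $T\tau\le\zeta$ in total. The gradient in the first step of each later phase changes $p_i$ by at most $T\tau/L$, since the new group's alignment is at most $T\tau$ in magnitude. These changes total at most $\zeta$. Fact A.1 completes the induction.

Rounding each $\theta^{(i)}$ now gives $v^{(i)}$. This determines every selected coordinate, and the product of the signs within each group.

**Individual signs.** Add scalars $\sigma_1,\dots,\sigma_L\in[-1,1]$, initially zero, and take $L$ more steps. (Count them in $T$ when choosing $\tau$. Their curvature is bounded separately below.) For $j$ in group $i$, let $\theta^{(i),j}(x)$ be obtained from $\theta^{(i)}(x)$ by setting all variables in patches after $j$ to $1$. Step $j$ uses the loss
$$-\eta\,y\,\sigma_j\,\theta^{(i),j}(x)\prod_{l<i}\theta^{(l)}(x),\qquad\eta=n^{-m/2}/(4L).$$
Its risk is $-\frac{\eta s}L\,\sigma_j\,p_{i,j}\prod_{l<i}p_l$. Here $p_{i,j}$ is a sum of coordinates of $\theta^{(i)}$ that includes the dominant one, multiplied by the product of the true signs in group $i$ up to patch $j$.

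The Hessian of this risk has norm at most $1/L$, so these steps add at most $1$ to $\kappa$. Decrease $\tau$, if necessary, to at most $\eta\alpha/(100LT)$. The cost is still $n^m\,\mathsf{poly}(L/\alpha)$.

Before its own step, $|\sigma_j|\le T\tau$. Hence the gradients of these steps move each group by at most $T\tau$ in $\ell_1$ norm in total. Each group therefore keeps stray mass at most $2\zeta$ and alignment at least $1-4\zeta$. Only groups with at least two patches need this part, so we may assume $L\ge2$. Then $|p_{i,j}|\ge1/2$ and $\prod_{l<i}p_l\ge1/3$.

The gradient in $\sigma_j$ thus has magnitude at least $\eta\alpha/(6L)$, which exceeds the accumulated error. The final sign of $\sigma_j$, together with the sign of the dominant coordinate of $\theta^{(i)}$, gives the product of the true signs in group $i$ up to patch $j$. These products determine $v$. ∎

*Proof of Theorem 3.* Apply Lemma C.1 with $m=\min\{L,\lfloor\log\Lambda/(4\log n)\rfloor\}$. For large enough $C$, the cost is at most $\sqrt\Lambda$, and the curvature $\kappa_0$ satisfies
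$$\kappa_0=O\Big(\log\frac1\alpha+\frac{L\log n\log(1/\alpha)}{\log\Lambda}\Big)\le\frac{\kappa+\log\Lambda}4 .$$
If $\kappa\ge\log\Lambda$, then $\kappa_0\le\kappa$ and we are done. Otherwise $e^{\kappa_0}\le\sqrt\Lambda$. Lemma B.3, with precision $\tau e^{-\kappa_0}$, then gives a learner of curvature zero and cost at most $\Lambda$. ∎

## D Theorem 4 Proof Details

**A decision tree with margins.** Answer each query by locating its mean in a grid of spacing $\tau$, shifted uniformly and independently for each query. This is the randomized rounding used in [17]. Binary search turns the algorithm into a binary tree of depth $r=O(q\log(2/\tau))$. Each node compares a query's mean with a threshold in $[-1,1]$.

Fix a distribution, and call the path given by the correct comparisons the *true path*. Its leaf specifies valid answers to all queries. Let $\gamma=\tau/(200q)$. Given the earlier shifts, the next mean is within $\gamma$ of its grid with probability $1/(100q)$. So with probability $0.99$, every comparison on the true path has margin at least $\gamma$. Assume this event.

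For an edge $e$ leaving a node with query $\phi$ and threshold $t$, let $c_e(\omega)=\pm(\phi(\omega)-t)/2\in[-1,1]$. Choose the sign so that the edge asserts $\mathbb Ec_e\le0$. Edges on the true path then have $\mathbb Ec_e\le0$, while edges that leave it have $\mathbb Ec_e\ge\gamma/2$.

**A large bilinear game.** Let $\mathcal U$ be the convex hull of the edge indicators of root-to-leaf paths. Let $\mathcal P=\{\pi\ge0:\|\pi\|_1\le1\}$, also indexed by edges. Define
$$g_\omega(u,\pi)=\sum_eu_e\pi_ec_e(\omega).$$
Since $\|u\|_1\le r$, this is $1$-Lipschitz in $u$ and $r$-Lipschitz in $\pi$, both for the $\ell_\infty$ norm.

**Compression.** Put $\delta=\gamma/(50r^2)$. There are at most $2^{r+1}$ edges. By Hoeffding's inequality for random sign vectors, there exist unit vectors $\Phi_e$ in dimension $O(r/\delta^2)$ with $|\langle\Phi_e,\Phi_{e'}\rangle|\le\delta$ for all $e\ne e'$. The matrix $\Phi$ with these columns satisfies, for every $w$,
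$$|\langle\Phi_e,\Phi w\rangle-w_e|\le\delta\|w\|_1,\qquad\text{hence}\qquad\|w\|_\infty\le\|\Phi w\|+\delta\|w\|_1. \tag{D.1}$$

Set $\Theta=\Phi\mathcal U$, $\Psi=\Phi\mathcal P$ and
$$\ell(\theta,\psi;\omega)=\min_{u\in\mathcal U}\max_{\pi\in\mathcal P}\Big\{g_\omega(u,\pi)+\|\Phi u-\theta\|-r\|\Phi\pi-\psi\|\Big\}.$$
The inner maximum is jointly convex in $(u,\theta)$, so $\ell$ is convex in $\theta$. The minimax theorem lets us exchange the two optimizations, and the symmetric argument gives concavity in $\psi$. The Lipschitz constants are $1$ and $r$, and both domains lie in the ball of radius $r$.

For all $u'\in\mathcal U$ and $\pi'\in\mathcal P$,
$$|\ell(\Phi u',\Phi\pi';\omega)-g_\omega(u',\pi')|\le2r\delta. \tag{D.2}$$
For the upper bound, take $u=u'$ and apply (D.1) to $\pi-\pi'$. For the lower bound, take $\pi=\pi'$ and apply (D.1) to $u-u'$.

**Decoding.** Let $V(\theta)=\max_\psi\mathbb E_\omega\ell(\theta,\psi;\omega)$ and $\epsilon=r\delta$. By (D.2), $V(\Phi u)$ is within $2r\delta$ of $\max\{0,\max_eu_e\mathbb Ec_e\}$. The true path shows that $\min V\le2r\delta$.

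If $\theta=\Phi u$ is an $\epsilon$-minimizer, then $u_e\mathbb Ec_e\le5r\delta$ for every edge. The at most $r$ edges leaving the true path therefore carry total mass at most $10r^2\delta/\gamma=1/5$. So the edge into the true leaf has $u_e\ge4/5$, and every other edge into a leaf has $u_e\le1/5$.

By (D.1), the true leaf is the only one whose edge satisfies $\langle\Phi_e,\theta\rangle>1/2$. The decoder returns the algorithm's output at that leaf. ∎
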